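# The Price of Stability of Collaborative Pure Exploration in Kernel Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

In Collaborative Pure Exploration in Kernel Bandit (CoPE-KB), $V$ agents with related tasks pool their samples and minimize the total. This can force an agent to take far more samples than she would need alone. We ask how much the total must grow if no group of agents may gain by leaving. For a common arm set and a normalized task kernel of rank $r$, the worst-case factor is exactly $\min\{r,V-r+1\}$. The upper bound does not depend on the arms, their kernel or the reward gaps, and one allocation achieves it for all coalitions at once. Under a norm bound, the rank can be replaced by a soft rank, which gives the tight order for Gaussian task kernels. For unknown rewards, we give an algorithm that meets all the coalition bounds up to logarithmic factors and a rounding term. A second algorithm is exactly stable in the high-confidence limit, where it uses two communication rounds.

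## 1 Introduction

Collaborative pure exploration (Hillel et al., 2013; Tao et al., 2019) studies how several agents can identify best arms faster by sharing observations. Du et al. (2023) extend it to different but related tasks. In their CoPE-KB model, rewards are governed by the product of a task kernel and an arm kernel, and the objective is the total number of samples. Their motivating application is a clinical trial that seeks the best treatment for each of several age groups.

However, a small total says little about who takes the samples. Experiments on one group can be very informative about another. An optimal allocation may therefore keep experimenting on a group long after its own best treatment is known. If the groups are represented by different institutions, that group will want to withdraw, and payments may not be an acceptable remedy. This leads to our question:

*How many more samples does CoPE-KB need if no group of agents may be better off on its own?*

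We call this factor the *price of stability*. The challenge is that an agent's samples are valuable to others in a way that depends on both her task and the arms she pulls. General theorems on cooperative games give stable outcomes, but do not bound their cost. We construct an equilibrium in which each agent's samples are valued at a personal wage. The product structure lets us average out the arms, and a log-determinant inequality then removes the wages. What remains is a bound in terms of the task kernel.

Our contributions are as follows.

- We prove that the worst-case price of stability is exactly $\min\{r,V-r+1\}$ for a common arm set and a task kernel of rank $r$. Stability is free at both extremes of task similarity and costs about $V/2$ in the middle.
- We show that a single stable allocation bounds the cost of every coalition in terms of that coalition's own rank and hardness.
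- For norm-bounded rewards, we replace the rank by a soft rank that is controlled by the information gain of the task kernel. The resulting bound is tight for Gaussian task kernels.
- We design two algorithms for unknown rewards. $\mathtt{CoStableFC}$ has finite-confidence guarantees for all coalitions, and $\mathtt{CoStableLim}$ attains exact stability and the exact constants as $\delta\to0$.

All proofs are in the appendix.

## 2 Related Work

**Collaborative Pure Exploration.** Du et al. (2023) and Réda et al. (2022) bound the total sample complexity of heterogeneous agents. They do not compare the samples of an agent or coalition with what it would need alone. Our elimination scheme follows Fiez et al. (2019) and Camilleri et al. (2021), and we broadcast per-arm averages as Du et al. do. The new ingredient is the allocation.

**Incentives in Collaborative Learning.** Blum et al. (2021) prove an $\Omega(\sqrt V)$ price of stability in federated learning. Their notion differs from ours, since a deviating agent keeps the data of the others. Haghtalab et al. (2024) use the cheapest individually rational allocation as a benchmark in a linear version of that model. Cohen and Shao (2023) study individual rationality in active learning, and Baek and Farias (2021) divide regret among groups by bargaining. Huang et al. (2023) obtain D-optimal designs as Nash equilibria of a data collection game.

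**The Core.** Our stability notion is the core without transfers (Scarf, 1967). Bhaskara et al. (2024) and Song et al. (2025) establish core existence for data exchange, and the former also study its conflict with welfare. Our construction is a Lindahl equilibrium (Foley, 1970; Elliott and Golub, 2019). Existence is therefore a classical phenomenon. Our contribution is the sharp bound on its sample cost and its attainment by learning algorithms.

## 3 Stable Collaborative Pure Exploration in Kernel Bandit

**Agents and Rewards.** Agent $v\in[V]$ has a set $\mathcal X_v$ of $n\ge2$ arms. Rewards come from the reproducing kernel Hilbert space (RKHS) of a known product kernel $k_{\mathcal Z}\cdot k_{\mathcal X}$. Let $z_v$ be the embedding of task $v$ and $\psi(x)$ that of arm $x$. We assume that $\|z_v\|=1$, $\|\psi(x)\|\le1$ and $\psi$ is injective.

We may restrict both feature spaces to the spans of these finitely many vectors. A function in the RKHS is then a matrix $h$ with the Frobenius norm, and
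$$h(v,x):=z_v^\top h\,\psi(x)=\langle h,\phi(v,x)\rangle,\qquad \phi(v,x):=z_v\otimes\psi(x).$$
When agent $v$ pulls $x$, she observes $\theta(v,x)$ plus independent, zero-mean, 1-sub-Gaussian noise. Her best arm $x_v^*$ is unique, and her gaps are $\Delta_{v,x}:=\theta(v,x_v^*)-\theta(v,x)$. An algorithm is *$\delta$-correct* if, at every such $\theta$, it returns all best arms with probability at least $1-\delta$. We write $\tau_{v,x}$ for the number of pulls and $\tau_v:=\sum_x\tau_{v,x}$.

A *coalition* is a nonempty set $S\subseteq[V]$. Its task kernel matrix is $K_S:=[z_u^\top z_v]_{u,v\in S}$, with rank $r_S$.

**Allocations and Hardness.** An allocation is a vector $N=(N_{v,x})\ge0$. Its loads are $\ell_v(N):=\sum_xN_{v,x}$ and $\ell_S(N):=\sum_{v\in S}\ell_v(N)$. Define
$$A(N):=\sum_{v,x}N_{v,x}\phi(v,x)\phi(v,x)^\top,\qquad Q_N(h):=\sum_{v,x}N_{v,x}h(v,x)^2 .$$
Each agent has a finite set of *targets* $Y_v\subset\operatorname{span}\psi(\mathcal X_v)$. Unless stated otherwise, these are the best-arm targets
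$$Y_v=\{(\psi(x_v^*)-\psi(x))/\Delta_{v,x}:x\in\mathcal X_v\setminus\{x_v^*\}\}.$$
For a radius $B\in(0,\infty]$, the perturbations she must rule out are
$$H_v:=\{h:\ \|h\|\le B,\ |z_v^\top hy|\ge1\text{ for some }y\in Y_v\}.$$
We say that $N$ *serves* $v$ if $Q_N(h)\ge1$ for all $h\in H_v$. The hardness of a coalition is
$$\rho_B(S):=\min\{\ell_S(N):\ N\text{ is supported on }S\text{ and serves every }v\in S\}.$$
It is finite, because each agent can serve herself. We write $\rho:=\rho_\infty$.

For $B=\infty$, serving $v$ means $A(N)\succeq(z_v\otimes y)(z_v\otimes y)^\top$ for all $y\in Y_v$. Equivalently, each gap has an unbiased linear estimator whose variance under unit noise is at most the squared gap. Thus $\rho([V])$ is the hardness $\rho^*(\xi)$ of Du et al. at regularization $\xi=0$.

These definitions describe all algorithms. Suppose the noise is standard Gaussian and coalition $S$ runs a $\delta$-correct algorithm on its own, with $\delta<1/2$ and finite expected sample size. Then
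$$\Big(\frac{\mathbb E\,\tau_{v,x}}{2\,\mathrm{kl}(\delta,1-\delta)}\Big)_{v\in S,\,x}\quad\text{serves every member of }S.\tag{1}$$
Indeed, Lemma 1 of Kaufmann et al. (2016) gives $Q_{\mathbb E\tau}(\theta-\theta')\ge2\,\mathrm{kl}(\delta,1-\delta)$ for every $\theta'$ with a different answer. For $h\in H_v$, one of $\theta\pm h$ is a limit of such $\theta'$. For finite $B$, this argument only needs correctness on a ball of radius larger than $\|\theta\|+B$.

**Objective.** A coalition $S$ *blocks* a load vector $\ell$ if some $N'$ supported on $S$ serves $S$ and has $\ell_v(N')<\ell_v$ for all $v\in S$. An allocation is *stable* if it serves everyone and its load vector is not blocked. In particular, it is *individually rational*: $\ell_v(N)\le\rho_B(\{v\})$ for all $v$.

The *price of stability* of an instance is the smallest total load of a stable allocation divided by $\rho_B([V])$. Throughout, $0/0:=0$.

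## 4 The Price of Stability

### 4.1 Upper Bound

Define the *soft rank* of a coalition at scale $t$ as
$$r_S(t):=\inf_{R>0}\frac{\log\det(I+RtK_S)}{\log(1+R)},\qquad r_S(\infty):=r_S .$$
It is nondecreasing in $t$. Taking $R\to\infty$ and $R=1$ gives
$$r_S(t)\le\min\{r_S,\ \log_2\det(I+tK_S)\}.$$

**Theorem 1 (Upper Bound).** *For any targets and any $B\in(0,\infty]$, there is a stable allocation $N$ that has all of the following properties.*

*(a) For every coalition $S$,*
$$\sum_{v\in S}\frac{\ell_v(N)}{\rho_B(\{v\})}\le\dim\operatorname{span}\{\phi(v,x):v\in S,\ x\in\mathcal X_v\}.$$

*(b) For every coalition $S$ with a common arm set,*
$$\ell_S(N)\le r_S\big(B^2\rho_B(S)\big)\cdot\rho_B(S)\le r_S\cdot\rho_B(S).$$

*(c) If $B=\infty$, then for every coalition $S$ with a common arm set,*
$$\ell_S(N)\le\sum_{v\in S}\rho(\{v\})\le(|S|-r_S+1)\,\rho(S).$$

**Remark 1.** The bound for $S$ does not involve the agents outside $S$. For example, agents with identical tasks together take no more samples than one of them would take alone, however hard the other tasks are.

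**Interpretation.** Let $\beta_v:=\rho_B(\{v\})/\ell_v(N)$ be the speedup of agent $v$. Stability gives $\beta_v\ge1$. Part (a) bounds $\sum_v1/\beta_v$ by the product of the ranks of the task and arm kernel matrices. This is an agent-by-agent counterpart of Corollary 1(c) of Du et al. (2023). Part (c) shows that, without a norm bound, the overall speedup is at most $V-r_{[V]}+1$ for a common arm set.

### 4.2 Matching Lower Bounds

**Theorem 2 (Exact Price).** *Let $B=\infty$, $1\le r\le V$ and $m:=\min\{r,V-r+1\}$. Over instances with $V$ agents, a common arm set and $r_{[V]}=r$, the supremum of the price of stability equals $m$.*

*Moreover, for all $C\ge1$ and $\eta>0$, there is such an instance with three arms and the following property. Every allocation that serves everyone and has $\ell_v(N)\le C\rho(\{v\})$ for all $v$ has total load at least $(m-\eta)\rho([V])$.*

**Remark 2.** Individual rationality within an arbitrarily large factor thus has the same worst-case price as exact stability against all coalitions. By (1), the lower bound applies to every $\delta$-correct algorithm, with any amount of communication.

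A Gaussian task kernel has full rank on distinct tasks, so its price is $1$ when $B=\infty$. A norm bound makes collaboration useful again, and the soft rank then gives the right order.

**Theorem 3 (Gaussian Task Kernel).** *Fix $D\ge1$ and $2\le B<\infty$, and let $k_{\mathcal Z}(\zeta,\zeta')=e^{-\|\zeta-\zeta'\|^2/2}$ on $[-1,1]^D$. Over instances with a common arm set, $\|\theta\|\le B$ and $V\rho_B([V])\le T$, the supremum of the price of stability is*
$$\Theta\Big(\big(\log T/\log\log T\big)^D\Big)\qquad\text{as }T\to\infty .$$

**Remark 3.** The common arm set cannot be dropped from Theorem 1(b) or (c). Take two agents with the same task feature, arm features $\{0,\varepsilon e_1\}$ and $\{e_1,e_2\}$, and $\theta=(\Delta,1)$. Agent 1 is served exactly when $\varepsilon^2N_{1,\varepsilon e_1}+N_{2,e_1}\ge\Delta^{-2}$, while $\rho(\{2\})=O(1)$. As $\Delta\to0$, both the speedup and the price of stability tend to $\varepsilon^{-2}$.

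## 5 Fixed-Confidence Stable CoPE-KB

### 5.1 Algorithm $\mathtt{CoStableFC}$

The allocation in Theorem 1 depends on the unknown gaps. $\mathtt{CoStableFC}$ applies the theorem in each round to targets formed from the surviving arms. Its inputs are $\delta$ and a bound $B\ge\|\theta\|$, where $B=\infty$ is allowed.

> **Algorithm 1.** Set $\mathcal C_v\leftarrow\mathcal X_v$ for all $v$. For rounds $j=1,2,\dots$:
> 1. Set $\varepsilon_j:=2^{-j-2}$ and $L_j:=2\log(2n^2Vj^2/\delta)$.
> 2. By a rule common to all agents, choose $N$ as in Theorem 1 for radius $B$ and targets $Y_v=\{(\psi(x)-\psi(x'))/\varepsilon_j:x\ne x'\in\mathcal C_v\}$.
> 3. Each agent $v$ pulls each arm $x$ exactly $\lceil L_jN_{v,x}\rceil$ times and broadcasts the average outcomes $\bar y_{v,x}$.
> 4. Compute $\hat\theta:=(A(N)+B^{-2}I)^{+}\sum_{v,x}N_{v,x}\,\bar y_{v,x}\,\phi(v,x)$, where $^+$ is the pseudoinverse.
> 5. Remove $x$ from $\mathcal C_v$ if $\hat\theta(v,x')-\hat\theta(v,x)>2\varepsilon_j$ for some $x'\in\mathcal C_v$.
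> 6. If every $\mathcal C_v$ is a singleton, return these arms.

### 5.2 Communication and Computation

Each message contains at most $n$ numbers. An agent who has finished has no targets, so she takes no further samples.

Theorem 1 uses a fixed point, and we do not give an efficient way to compute it. However, for $B=\infty$ and a common arm set, the coalition bounds can be obtained from a convex program.

**Proposition 1.** *Let $B=\infty$ and let all agents share an arm set. The following system in $N\ge0$ and matrices $E_{v,y}\succeq0$ $(y\in Y_v)$ is feasible:*
$$\begin{aligned}
&A(N)\succeq(z_v\otimes y)(z_v\otimes y)^\top&&\text{for all }v,\ y\in Y_v,\\
&\ell_v(N)\le\textstyle\sum_{y\in Y_v}y^\top E_{v,y}\,y&&\text{for all }v,\\
&\textstyle\sum_{v\in S}\sum_{y\in Y_v}\psi(x)^\top E_{v,y}\,\psi(x)\le r_S&&\text{for all }x,\ S.
\end{aligned}$$
*Every solution serves everyone, is individually rational, and satisfies (b) and (c) of Theorem 1.*

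Since $r_S$ is submodular, the last family of constraints has a polynomial-time separation oracle (Grötschel et al., 1981). Theorem 4 remains valid when Step 2 uses a solution of this system.

### 5.3 Theoretical Performance

Let $\Delta_S$ be the smallest positive gap among the tasks of $S$, and let $J_S:=\lfloor\log_2\Delta_S^{-1}\rfloor+1$.

**Theorem 4 (Finite Confidence).** *Suppose that $\|\theta\|\le B$ and all gaps are at most $1$. With probability at least $1-\delta$, $\mathtt{CoStableFC}$ returns all best arms within $J_{[V]}$ rounds, and every coalition $S$ with a common arm set satisfies*
$$\sum_{v\in S}\tau_v\le512\,\Gamma_S\,\rho_{16B}(S)\,J_S\log\frac{2n^2VJ_S^2}{\delta}+n|S|J_S .$$
*Here $\Gamma_S:=\min\{r_S,|S|-r_S+1\}$ if $B=\infty$, and $\Gamma_S:=r_S(256B^2\rho_{16B}(S))$ otherwise.*

**Remark 4.** Singletons have $\Gamma_{\{v\}}\le1$, and $\rho_{16B}\le\rho$. Hence, for arbitrary arm sets, every agent keeps a bound in terms of her own hardness and her own gap.

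Our second algorithm, $\mathtt{CoStableLim}$, takes a short uniform sample, selects an allocation, and verifies the estimated best arms. It is described in Appendix B.3.

**Theorem 5 (Exact Stability in the Limit).** *For arbitrary arm sets, $\mathtt{CoStableLim}$ is $\delta$-correct. For every $\theta$ with unique best arms,*
$$\lim_{\delta\to0}\frac{\mathbb E\,\tau_{v,x}}{2\log(1/\delta)}=N_{v,x}(\theta),$$
*where $N(\theta)$ is stable and satisfies (a)–(c) of Theorem 1 with $B=\infty$. The expected number of communication rounds tends to $2$.*

**Remark 5.** Combine this with (1) and $\mathrm{kl}(\delta,1-\delta)\sim\log(1/\delta)$. Under standard Gaussian noise, no coalition has a $\delta$-correct algorithm that improves the leading constant of all its members.

## 6 Conclusion

We determined the sample cost of keeping every coalition in a CoPE-KB collaboration. For a common arm set it is controlled by the task kernel, with worst-case value $\min\{r,V-r+1\}$, and it can be attained without knowing the rewards. Our stability notion concerns participation and assumes honest reports. The efficient computation of stable allocations, and the exact price for each individual task kernel, remain open.

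## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- J. Baek, V. Farias. Fair exploration via axiomatic bargaining. NeurIPS, 2021.
- A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, K. Munagala, G. Sankar. Data exchange markets via utility balancing. arXiv:2401.13053, 2024.
- A. Blum, N. Haghtalab, R. Phillips, H. Shao. One for one, or all for all: Equilibria and optimality of collaboration in federated learning. ICML, 2021.
- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. ICML, 2021.
- L. Cohen, H. Shao. Incentivized collaboration in active learning. arXiv:2311.00260, 2023.
- G. Debreu. *Theory of Value*. Wiley, 1959.
- Y. Du, W. Chen, Y. Kuroki, L. Huang. Collaborative pure exploration in kernel bandit. ICLR, 2023. arXiv:2110.15771.
- M. Elliott, B. Golub. A network approach to public goods. *Journal of Political Economy*, 2019.
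- T. Fiez, L. Jain, K. Jamieson, L. Ratliff. Sequential experimental design for transductive linear bandits. NeurIPS, 2019.
- D. Foley. Lindahl's solution and the core of an economy with public goods. *Econometrica*, 1970.
- M. Grötschel, L. Lovász, A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.
- N. Haghtalab, M. Qiao, K. Yang. Platforms for efficient and incentive-aware collaboration. arXiv:2402.15169, 2024.
- E. Hillel, Z. Karnin, T. Koren, R. Lempel, O. Somekh. Distributed exploration in multi-armed bandits. NeurIPS, 2013.
- B. Huang, S. P. Karimireddy, M. Jordan. Evaluating and incentivizing diverse data contributions in collaborative learning. arXiv:2306.05592, 2023.
- T. Jin, Y. Yang, J. Tang, X. Xiao, P. Xu. Optimal batched best arm identification. NeurIPS, 2024.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
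- K. Kuratowski, C. Ryll-Nardzewski. A general theorem on selectors. *Bull. Acad. Polon. Sci.*, 1965.
- C. Réda, S. Vakili, E. Kaufmann. Near-optimal collaborative learning in bandits. NeurIPS, 2022.
- H. Scarf. The core of an N person game. *Econometrica*, 1967.
- J. Song, P. Kulkarni, P. Shahkar, B. Ray Chaudhury. On the existence and complexity of core-stable data exchanges. arXiv:2509.16450, 2025.
- C. Tao, Q. Zhang, Y. Zhou. Collaborative learning with limited interaction. FOCS, 2019.

# Appendix

## A Proofs for the Price of Stability

### A.1 Proof of Theorem 1

Write $\rho_v:=\rho_B(\{v\})$. Call $s\in\mathbb R_+^V$ a *share vector* if there are wages $w_v>0$ and finitely supported weights $a_{v,h}\ge0$ $(h\in H_v)$ such that $s_v=\sum_ha_{v,h}$ and
$$\sum_uw_u\sum_ha_{u,h}\,h(v,x)^2\le w_v\qquad\text{for all }v,\ x\in\mathcal X_v.\tag{2}$$
The left side is the value of one pull of $(v,x)$ to all agents together. The first lemma uses the standard price-player argument (Debreu, 1959).

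**Lemma 1 (Equilibrium).** *Let $H_v'\subseteq H_v$ be finite sets and $\varepsilon>0$. There are an allocation $N$ and a share vector $s$ such that, for all $v$, we have $Q_N\ge1$ on $H_v'$ and $\ell_v(N)\le s_v+\varepsilon$.*

*Proof.* Let $0<\eta<1/V$ and $W:=\{w:\sum_vw_v=1,\ w_v\ge\eta\}$. For $w\in W$, consider the linear program that minimizes $\sum_vw_v\ell_v(N)$ over $N\ge0$, subject to $Q_N(h)\ge1$ for all $v$ and $h\in H_v'$.

Its dual has variables $\mu_{v,h}\ge0$. With $\mu_v:=\sum_h\mu_{v,h}$, it maximizes $\sum_v\mu_v$ subject to
$$\sum_{u,h}\mu_{u,h}\,h(v,x)^2\le w_v\qquad\text{for all }v,x .$$
Summing the constraints of agent $v$ against her optimal solo allocation gives $\mu_v\le w_v\rho_v$. Every primal optimum has total load at most $\eta^{-1}\sum_v\rho_v$. Thus the set $\mathrm{Opt}(w)$ of optimal pairs $(N,\mu)$ is nonempty, convex and contained in a fixed box. Its graph is closed, since optimality means feasibility together with equal objective values.

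Let $e_v:=\ell_v(N)-\mu_v/w_v$. By Kakutani's theorem, the correspondence
$$(w,N,\mu)\mapsto\Big(\operatorname*{argmax}_{w'\in W}\langle w',e\rangle\Big)\times\mathrm{Opt}(w)$$
has a fixed point. There, strong duality gives $\langle w,e\rangle=0$, so $\langle w',e\rangle\le0$ for all $w'\in W$.

Take $w'_u=\eta$ for all $u\ne v$. Since $e_u\ge-\rho_u$, we get $(1-(V-1)\eta)\,e_v\le\eta\sum_u\rho_u$. Hence $e_v\le\varepsilon$ for small $\eta$. Finally, set $a_{v,h}:=\mu_{v,h}/w_v$. ∎

The next lemma is where the product kernel enters.

**Lemma 2 (Transfer).** *Let $S$ have a common arm set, and let $N^*$ be supported on $S$ and serve $v\in S$. Let $g^\top z_v=1$, and suppose that $B=\infty$ or $g=z_v$. Then*
$$\sum_x\Big(\sum_{u\in S}(g^\top z_u)^2N^*_{u,x}\Big)h(v,x)^2\ge1\qquad\text{for all }h\in H_v .$$

*Proof.* The matrix $h':=gz_v^\top h$ satisfies $z_v^\top h'=z_v^\top h$ and $\|h'\|\le\|g\|\|h\|$. Hence $h'\in H_v$. Since $h'(u,x)=(g^\top z_u)\,h(v,x)$, the claim is the inequality $Q_{N^*}(h')\ge1$. ∎

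Suppose that $N^*$ attains $\rho_B(S)>0$. Define the probability vector $\nu_x:=\sum_uN^*_{u,x}/\rho_B(S)$. Lemma 2 with $g=z_v$ and $|z_v^\top z_u|\le1$ gives
$$\sum_x\nu_x\,h(v,x)^2\ge\frac1{\rho_B(S)}\qquad\text{for all }v\in S,\ h\in H_v.\tag{3}$$

**Lemma 3 (Speedup).** *If $B=\infty$ and $S$ has a common arm set, then $\sum_{v\in S}\rho_v\le(|S|-r_S+1)\rho(S)$.*

*Proof.* Let $N^*$ attain $\rho(S)$. For $\eta>0$, set $\lambda_u:=\ell_u(N^*)+\eta$ and $\bar\lambda:=\sum_{u\in S}\lambda_u$. On the span of $\{z_u\}_{u\in S}$, define
$$\Sigma:=\sum_{u\in S}\lambda_uz_uz_u^\top,\qquad\pi_v:=1/(z_v^\top\Sigma^{-1}z_v).$$
Lemma 2 with $g=\pi_v\Sigma^{-1}z_v$ provides a solo allocation that serves $v$. Thus $\rho_v\le g^\top\Sigma g=\pi_v$.

By Cauchy–Schwarz, $\pi_v\le z_v^\top\Sigma z_v\le\bar\lambda$. The leverage scores $\lambda_v/\pi_v$ lie in $[0,1]$ and sum to $r_S$. Therefore
$$\sum_{v\in S}\pi_v=\bar\lambda+\sum_{v\in S}\pi_v\Big(1-\frac{\lambda_v}{\pi_v}\Big)\le\bar\lambda\,(1+|S|-r_S).$$
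Let $\eta\to0$. ∎

*Proof of Theorem 1.* Let $\mathcal D$ be the set of nonnegative load vectors that are not blocked and satisfy (a) and (b). It is closed and downward closed. It is bounded by individual rationality. We first show that every share vector $s$ belongs to $\mathcal D$.

**No blocking.** Let $N'$ be supported on $S$ and serve $S$. Summing (2) against $N'$ gives
$$\sum_{v\in S}w_v\ell_v(N')\ge\sum_{u\in S}w_u\sum_ha_{u,h}Q_{N'}(h)\ge\sum_{u\in S}w_us_u .$$
So $\ell_v(N')\ge s_v$ for some $v\in S$. In particular, $s_v\le\rho_v$ for every $v$.

**Part (a).** For $v\in S$ with $\rho_v>0$, let $N^v$ attain $\rho_v$, and set
$$M_v:=\frac{A(N^v)}{\rho_v},\qquad G_v:=\sum_ha_{v,h}\operatorname{vec}(h)\operatorname{vec}(h)^\top,\qquad p_v:=\frac{s_v}{\rho_v}.$$
Since $N^v$ serves $v$, we have $p_v\le\operatorname{tr}(G_vM_v)$. Averaging (2) with weights $N^v/\rho_v$ gives $\sum_uw_u\operatorname{tr}(G_uM_v)\le w_v$. The rank bound of Lemma 4 in Appendix C now proves (a).

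**Part (b).** If $\rho_B(S)=0$, then $H_v=\emptyset$ and $s_v=0$ for all $v\in S$. Otherwise, set
$$M_v:=z_vz_v^\top,\qquad G_v:=\sum_ha_{v,h}\sum_x\nu_x\,h\psi(x)\psi(x)^\top h^\top,\qquad p_v:=\frac{s_v}{\rho_B(S)}.$$
By (3), $p_v\le\operatorname{tr}(G_vM_v)$. Averaging (2) with weights $\nu$ gives $\sum_{u\in S}w_u\operatorname{tr}(G_uM_v)\le w_v$. For finite $B$, we also have $\operatorname{tr}G_v\le B^2s_v=B^2\rho_B(S)\,p_v$. The matrices $\sum_{v\in S}M_v$ and $K_S$ have the same nonzero eigenvalues, so Lemma 4 proves (b).

**Passing to the limit.** For each $v$, take increasing finite subsets of $H_v$ whose union is dense in $H_v$. Apply Lemma 1 to the $k$-th subsets with $\varepsilon=1/k$. The resulting pairs $(N^{(k)},s^{(k)})$ are bounded, so a subsequence converges to some $(N,s)$.

By continuity, $N$ serves everyone. Also $\ell(N)\le s\in\mathcal D$, so $N$ is stable and satisfies (a) and (b). Part (c) follows from individual rationality and Lemma 3. ∎

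### A.2 Proof of Theorem 2

Theorem 1 gives the upper bound. The lower bound is trivial for $m=1$, so assume $m\ge2$.

**Instance.** Fix $0<\varepsilon\le1/4$ and let $c:=\sqrt{1-\varepsilon^2}$. There are $m$ *hard* agents, with features
$$z_1=e_1,\qquad z_i=ce_1+\varepsilon e_i\quad(2\le i\le m).$$
The other $V-m\ge r-1$ agents are *easy*. Their features are taken from $e_2,\dots,e_r$, with each used at least once. The task kernel then has rank $r$.

The arms are $x_0,x_1,x_2$, where $\psi(x_0)=0$ and $\psi(x_1),\psi(x_2)$ are orthonormal. For small $\Delta>0$, set
$$\theta\psi(x_1)=\Delta e_1,\qquad\theta\psi(x_2)=\tfrac12(-e_1+e_2+\dots+e_r).$$
Hard agents have best arm $x_1$, and their gap to $x_0$ is $\Delta$ or $c\Delta$. Easy agents have best arm $x_2$. All remaining gaps are at least $1/4$. An agent covers those targets by pulling $x_1$ and $x_2$ 32 times each. In particular, easy agents have $\rho(\{v\})\le64$.

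**Optimal total.** In addition to these pulls, let agent 1 pull $x_1$ a further $(1+\varepsilon)/\Delta^2$ times. For each $2\le i\le m$, let one easy agent with feature $e_i$ pull $x_1$ a further $\varepsilon/((1-\varepsilon)\Delta^2)$ times. Agent 1 is served. Combining the two averages with coefficients $c$ and $\varepsilon$ estimates $\theta(i,x_1)$ with variance
$$\frac{c^2\Delta^2}{1+\varepsilon}+\varepsilon(1-\varepsilon)\Delta^2=c^2\Delta^2 .$$
So every agent is served, and $\rho([V])\le(1+2m\varepsilon)\Delta^{-2}+64V$.

**Constrained total.** Let $g_1,\dots,g_m$ be the dual basis of $z_1,\dots,z_m$ in their span. Then $h:=\Delta g_i\psi(x_1)^\top$ belongs to $H_i$ and vanishes on the other hard agents. For any $N$ as in the theorem,
$$1\le Q_N(h)\le\Delta^2\big(\ell_i(N)+64CV\|g_i\|^2\big).$$
The vectors $g_i$ do not depend on $\Delta$. Hence the total load is at least $m\Delta^{-2}-O(1)$ as $\Delta\to0$. Choosing first $\varepsilon$ and then $\Delta$ small proves the claim. ∎

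### A.3 Proof of Theorem 3

Constants in this proof may depend on $D$ and $B$. Expanding $e^{\zeta^\top\zeta'}$ gives the embedding
$$z(\zeta)=e^{-\|\zeta\|^2/2}\big(\zeta^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^D}.$$
Thus $f(\zeta)=e^{-\|\zeta\|^2/2}\sum_\alpha c_\alpha\zeta^\alpha$ has squared norm $\sum_\alpha\alpha!\,c_\alpha^2$. On $[-1,1]^D$, the coordinates of $z(\zeta)$ of degree at least $q$ have squared norm at most
$$\omega_q^2:=\sum_{k\ge q}D^k/k!\le(O(1)/q)^q .$$

**Upper bound.** Choose $q=O(\log T/\log\log T)$ with $\omega_q\le1/T$. Splitting the coordinates at degree $q$ gives $K_{[V]}=K'+K''$. Both parts are positive semidefinite, $\operatorname{rank}K'\le q^D$, and $\operatorname{tr}K''\le V/T^2$.

For $t:=B^2\rho_B([V])$ we have $tV\le B^2T$. Therefore
$$\log\det(I+TtK_{[V]})\le\log\det(I+TtK')+Tt\operatorname{tr}K''\le q^D\log(1+B^2T^2)+B^2 .$$
Taking $R=T$ gives $r_{[V]}(t)=O(q^D)$, and Theorem 1(b) applies.

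**Instance for the lower bound.** For a small constant $c>0$, let
$$\Delta:=T^{-1/3},\quad q:=2\lceil\log T\rceil,\quad\varepsilon:=q^{-D-3},\quad p:=\lfloor c\log T/\log\log T\rfloor .$$
Place $p^D$ hard agents on $\{0,\varepsilon/p,\dots,(p-1)\varepsilon/p\}^D$. Place $q^D$ easy agents on the Chebyshev grid
$$\mathcal G:=\{\cos((2j-1)\pi/(2q)):j\in[q]\}^D .$$
Since $q$ is even, each coordinate of a point of $\mathcal G$ has absolute value at least $1/q$.

Use the three arms of Appendix A.2, with rewards
$$0,\qquad\Delta e^{-\|\zeta\|^2/2},\qquad e^{-\|\zeta\|^2/2}\big(\zeta_1^2-\tfrac1{2q^2}\big).$$
Then $\|\theta\|\le2$. For large $T$, hard agents have best arm $x_1$, and their gap to $x_0$ lies in $[\Delta/2,\Delta]$. Easy agents have best arm $x_2$. All remaining gaps are $\Omega(q^{-2})$ and are covered by $O(q^4)$ pulls per agent.

**Optimal total.** Let $\|f\|_{\mathcal G}$ be the root mean square of $f$ on $\mathcal G$, and let $P$ be a polynomial of degree less than $q$. By discrete orthogonality, each of its at most $q^D$ tensor Chebyshev coefficients is $O(\|P\|_{\mathcal G})$. The Chebyshev polynomial of degree $k$ is bounded by $1$ on $[-1,1]$, and its derivative is bounded by $k^2$. So $P$ and $\nabla P$ are $O(q^{D+2}\|P\|_{\mathcal G})$ on the cube.

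For $f=e^{-\|\zeta\|^2/2}P$ and every hard point $\zeta$, it follows that $|f(\zeta)-f(0)|=O(\|f\|_{\mathcal G}/q)$. Any $f$ of norm at most $B$ is uniformly within $B\omega_q=o(\Delta)$ of such a function. Hence, for large $T$,
$$|f(\zeta)|\le|f(0)|+\|f\|_{\mathcal G}+\Delta/6 .$$
In particular, $|f(\zeta)|\ge\Delta/2$ implies $f(0)^2+\|f\|_{\mathcal G}^2\ge\Delta^2/18$.

Apply this to $f=h(\cdot,x_1)$. All targets with a small gap are covered by $18/\Delta^2$ pulls of $x_1$ at the origin and $18/\Delta^2$ pulls of $x_1$ spread evenly over $\mathcal G$. So $\rho_B([V])\le37/\Delta^2$ and $V\rho_B([V])\le T$ for large $T$.

**Individually rational total.** For a hard agent $v$, let $P_v$ be the tensor Lagrange polynomial that equals $1$ at $v$ and $0$ at the other hard points. The absolute values of its coefficients sum to at most $(2p/\varepsilon)^{pD}$, and its monomials have $\alpha!\le p^{pD}$. If $c$ is small enough, then $f_v:=e^{-\|\zeta\|^2/2}P_v$ satisfies
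$$\|f_v\|\le(2p^2/\varepsilon)^{pD}\le\Delta^{-1/4}.$$
Thus $h:=\Delta f_v\otimes\psi(x_1)$ has norm at most $\Delta^{3/4}\le B$. Its value at $(v,x_1)$ equals the gap of $v$ to $x_0$, so $h\in H_v$.

In an individually rational allocation, the easy agents have total load $O(q^{D+4})$. If it serves $v$, then
$$1\le Q_N(h)\le\Delta^2\ell_v(N)+O(\Delta^{3/2}q^{D+4}).$$
So every hard agent has load at least $1/(2\Delta^2)$, and the price of stability is at least $p^D/74$. ∎

## B Proofs for the Fixed-Confidence Setting

### B.1 Proof of Proposition 1

**Feasibility.** Take $N$ and the weights $a_{v,h}$ from Lemma 1. Assign each $h\in H_v'$ to one target $y$ with $|z_v^\top hy|\ge1$, and set
$$E_{v,y}:=\sum_{h\text{ assigned to }y}a_{v,h}\,h^\top z_vz_v^\top h .$$
The second constraint then holds up to $\varepsilon$.

For the third constraint, fix $x$ and apply Lemma 4 with
$$M_v=z_vz_v^\top,\qquad G_v=\sum_ha_{v,h}\,h\psi(x)\psi(x)^\top h^\top,\qquad p_v=\operatorname{tr}(G_vM_v)=\sum_y\psi(x)^\top E_{v,y}\psi(x).$$
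Its hypothesis follows from (2). Since the vectors $\psi(x)$ span the arm feature space, the third constraint also bounds the matrices $E_{v,y}$. We may therefore pass to the limit as in Theorem 1, which yields a solution.

**Guarantee.** The first constraint says that everyone is served. Applying (3) to matrices $h=z_vb^\top$ gives
$$yy^\top\preceq\rho(S)\sum_x\nu_x\psi(x)\psi(x)^\top\qquad\text{for all }v\in S,\ y\in Y_v .$$
The second and third constraints then imply $\ell_S(N)\le r_S\rho(S)$. (If $\rho(S)=0$, all targets of $S$ vanish and this is immediate.) Singletons give individual rationality, and Lemma 3 gives (c). ∎

### B.2 Proof of Theorem 4

**Concentration.** Condition on the history before round $j$. Let $\bar A:=A(N)+B^{-2}I$, and let $\xi:=\phi(v,x)-\phi(v,x')$ for distinct $x,x'\in\mathcal C_v$.

If $\langle h,\bar Ah\rangle<1$, then $\|h\|\le B$ and $Q_N(h)<1$. Since $N$ serves $v$, this forces $|\langle\xi,h\rangle|<\varepsilon_j$. By scaling, $\xi\xi^\top\preceq\varepsilon_j^2\bar A$. So $\xi$ lies in the range of $\bar A$, and $\xi^\top\bar A^+\xi\le\varepsilon_j^2$.

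Writing $\bar\eta_{u,x''}$ for the average noise of a pulled arm, we have
$$\langle\xi,\hat\theta-\theta\rangle=-B^{-2}\xi^\top\bar A^+\theta+\sum_{u,x''}N_{u,x''}\big(\xi^\top\bar A^+\phi(u,x'')\big)\bar\eta_{u,x''}.$$
The first term vanishes for $B=\infty$. Otherwise its absolute value is at most $\varepsilon_j\|\theta\|/B\le\varepsilon_j$. The second term is sub-Gaussian with variance proxy at most
$$\xi^\top\bar A^+A(N)\bar A^+\xi/L_j\le\varepsilon_j^2/L_j .$$
So its absolute value exceeds $\varepsilon_j$ with probability at most $2e^{-L_j/2}$.

There are at most $n^2V/2$ unordered pairs, and $\sum_j\delta/(2j^2)<\delta$. Hence, with probability at least $1-\delta$, all estimated differences in every round $j$ have error at most $2\varepsilon_j$. Assume this event.

**Correctness.** The best arm is never removed, and the survivors of round $j$ have gaps at most $4\varepsilon_j=2^{-j}$. Agent $v$ therefore finishes by round $J_{\{v\}}$. Afterwards her target set is empty, and individual rationality makes her load zero.

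**Sample complexity.** At the start of round $j$, all candidates have gaps at most $8\varepsilon_j$. Let $h$ be a perturbation that $v$ must rule out in this round. By the triangle inequality, some candidate $x\ne x_v^*$ satisfies
$$|h(v,x_v^*)-h(v,x)|\ge\varepsilon_j/2\ge\Delta_{v,x}/16 .$$
So $16h$ is a best-arm perturbation for radius $16B$. Thus the hardness of $S$ for the targets of round $j$ is at most $256\rho_{16B}(S)$.

Theorem 1 now gives $\ell_S(N)\le256\,\Gamma_S\,\rho_{16B}(S)$. Coalition $S$ takes at most $L_j\ell_S(N)+n|S|$ samples in round $j$. Summing over $j\le J_S$ completes the proof. ∎

### B.3 Algorithm $\mathtt{CoStableLim}$ and Proof of Theorem 5

Identify a parameter with its reward vector, which ranges over a subspace of $\mathbb R^{nV}$. Let $\Theta$ be the relatively open set of parameters with unique best arms. For $\theta\in\Theta$, let $\mathcal S(\theta)\ne\emptyset$ be the set of allocations that satisfy the conclusions of Theorem 1 with $B=\infty$.

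**Closed graph.** Suppose $\theta_k\to\theta\in\Theta$. Eventually the best arms agree, and all ratios of gaps tend to $1$. An allocation that serves an agent at one of the two parameters therefore serves her at the other after scaling by $1+o(1)$.

It follows that each $\rho(S)$ is continuous and that $\mathcal S$ is locally bounded. If $N_k\in\mathcal S(\theta_k)$ and $N_k\to N$, then $N$ serves everyone at $\theta$ and satisfies (a)–(c). An allocation blocking $N$ would, after scaling, block $N_k$ for large $k$. Hence $N\in\mathcal S(\theta)$.

**Selection.** An average of stable allocations need not be stable, so the selected allocation must have a deterministic limit. We use a nested-cube rule in the spirit of Kuratowski and Ryll-Nardzewski (1965).

Fix an enumeration of the closed dyadic cubes. Given a nonempty compact set $F\subset\mathbb R^{nV}$, take the first unit cube that meets $F$, then the first of its half-size subcubes that meets $F$, and so on. Let $\operatorname{sel}(F)\in F$ be their common point.

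Suppose that compact sets $F_k\supseteq F$ converge to $F$ in Hausdorff distance. At any fixed depth, $F_k$ and $F$ eventually meet the same cubes. Hence
$$\operatorname{sel}(F_k)\to\operatorname{sel}(F).\tag{4}$$
Define $N(\theta):=\operatorname{sel}(\mathcal S(\theta))$.

**Algorithm.** Let $L:=\log(1/\delta)$. The staged structure follows Jin et al. (2024). Each stage, and each step of Stage 3, uses fresh samples.

1. Pull every arm $\lceil\sqrt L\rceil$ times and broadcast the averages. Let $\mathcal U$ be the set of parameters within $L^{-1/8}$ of these averages in the maximum norm. If $\mathcal U$ is empty or not contained in $\Theta$, go to Stage 3. Otherwise, by convexity, all of $\mathcal U$ has the same best arms $\hat x_v$. Set $\hat N:=\operatorname{sel}\big(\bigcup_{\theta'\in\mathcal U}\mathcal S(\theta')\big)$, where the union is compact by the properties above. If $\ell_{[V]}(\hat N)>L$, go to Stage 3.

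2. Pull $(v,x)$ exactly $N'_{v,x}:=\lceil2(1+L^{-1/9})L\hat N_{v,x}\rceil$ times and broadcast the averages. Let $\sigma_{v,x}:=\|\phi(v,\hat x_v)-\phi(v,x)\|_{A(N')^+}$. Return $(\hat x_v)_v$ if, for all $v$ and $x\ne\hat x_v$, the least-squares estimate of $\theta(v,\hat x_v)-\theta(v,x)$ is at least $\sigma_{v,x}\sqrt{2\log(2/\delta)}$.

3. For $j=1,2,\dots$, pull every arm $\lceil2\cdot4^j\log(2^{j+2}nV/\delta)\rceil$ times and broadcast the averages. Return the empirical best arms once each leads by more than $2^{1-j}$.

**Correctness.** Condition on Stage 1. The differences tested in Stage 2 are estimable, because $\hat N$ serves everyone at some $\theta'\in\mathcal U$. If some $\hat x_v$ is wrong, then one fixed tested difference is negative. It passes its test with probability at most $\delta/2$.

In step $j$ of Stage 3, some average has error above $2^{-j}$ with probability at most $2^{-j-1}\delta$. So Stage 3 errs with probability at most $\delta/2$.

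**Sample complexity.** Once $2^{2-j}<\Delta_{[V]}$, step $j$ of Stage 3 fails to stop with probability at most $2^{-j-1}$, independently of earlier steps. When reached, Stage 3 therefore uses $O(L)$ samples and $O(1)$ rounds in expectation.

The event $\mathcal E:=\{\theta\in\mathcal U\}$ fails with probability at most $2nVe^{-L^{1/4}/2}$. Stage 2 always uses $O(L^2)$ samples, so its expected cost outside $\mathcal E$ is $o(1)$.

On $\mathcal E$, the set $\mathcal U$ contains $\theta$ and lies within $2L^{-1/8}$ of it. The closed graph, local boundedness and (4) imply that $\hat N\to N(\theta)$ uniformly on $\mathcal E$. In particular, Stage 2 is entered for small $\delta$, and
$$\sigma_{v,x}^2\le\frac{(\Delta_{v,x}+4L^{-1/8})^2}{2(1+L^{-1/9})L}.$$
Each threshold is thus at most $\Delta_{v,x}-\Omega(L^{-1/9})$, while $\sigma_{v,x}=O(L^{-1/2})$. So the algorithm stops in Stage 2 with probability $1-o(1)$.

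Consequently $\mathbb E\,\tau_{v,x}=2LN_{v,x}(\theta)+o(L)$, and the expected number of rounds is $2+o(1)$. ∎

## C Technical Tools

The following lemma removes the wages from our bounds. Its proof is a continuous variant of the elliptical potential argument (Abbasi-Yadkori et al., 2011), in which each agent enters the potential at a speed inversely proportional to her wage.

**Lemma 4 (Wage-Weighted Potential).** *For $v$ in a finite set, let $G_v,M_v$ be positive semidefinite matrices, $w_v>0$ and $p_v\ge0$. Suppose that, for every $v$,*
$$p_v\le\operatorname{tr}(G_vM_v),\qquad\sum_uw_u\operatorname{tr}(G_uM_v)\le w_v .$$
*Then $\sum_vp_v\le\operatorname{rank}\big(\sum_vM_v\big)$. If also $\operatorname{tr}G_v\le tp_v$ for all $v$ and some $t>0$, then for every $R>0$,*
$$\sum_vp_v\le\frac{\log\det\big(I+Rt\sum_vM_v\big)}{\log(1+R)}.$$

*Proof.* Discard the indices with $p_v=0$. This preserves the hypotheses and can only decrease the right-hand sides. The trace condition then holds for some finite $t$, so the first claim follows from the second by letting $R\to\infty$.

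Let $P:=\sum_vp_v$. The hypotheses imply $p_v\le1$. Define
$$c_v:=\sum_up_u\frac{w_v}{w_u}\operatorname{tr}(G_vM_u).$$
Exchanging the order of summation gives
$$\sum_vc_v=\sum_u\frac{p_u}{w_u}\sum_vw_v\operatorname{tr}(G_vM_u)\le P .$$

For $\gamma\ge0$, let
$$\Lambda(\gamma):=I+t\sum_up_u\min\{\gamma/w_u,R\}\,M_u .$$
Integrate the derivative of $\log\det\Lambda(\gamma)$, and substitute $\gamma=\kappa w_v$ in the $v$-th term. This yields
$$\log\det\Lambda(\infty)=\sum_v\int_0^Rtp_v\operatorname{tr}\big(\Lambda(\kappa w_v)^{-1}M_v\big)\,d\kappa .$$

Every $\Lambda\succ0$ satisfies $M_v\preceq\operatorname{tr}(\Lambda^{-1}M_v)\,\Lambda$, and hence $p_v\le\operatorname{tr}(\Lambda^{-1}M_v)\operatorname{tr}(G_v\Lambda)$. Moreover, $\operatorname{tr}(G_v\Lambda(\kappa w_v))\le t(p_v+\kappa c_v)$. Using these two bounds and then Cauchy–Schwarz,
$$\log\det\Lambda(\infty)\ge\int_0^R\sum_v\frac{p_v^2}{p_v+\kappa c_v}\,d\kappa\ge\int_0^R\frac{P^2}{P+\kappa P}\,d\kappa=P\log(1+R).$$
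Finally, $\Lambda(\infty)\preceq I+Rt\sum_vM_v$ because $p_v\le1$. ∎
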